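# Reframed GES with Restricted Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The reframed Greedy Equivalence Search (GES) of Shen et al. (2022) recovers the Markov equivalence class (MEC) of a causal DAG if a dependence statistic is consistent for every conditioning set. We determine how much of this hypothesis is needed. Suppose that the statistic and the faithfulness assumption can be trusted only on a family of conditioning sets that is closed under subsets. For every such family and every DAG, we give a graphical condition that is necessary and sufficient for recovery. A variant of GES, running in time polynomial in the sizes of the graph and the family, recovers the MEC whenever the condition holds. Otherwise it detects the failure and flags exactly the undetermined edges. We also prove a converse for arbitrary dependence measures. Any two DAGs that differ by one edge admit faithful distributions whose margins agree on every set of variables on which the two DAGs have the same d-separations.

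## 1 Introduction

Nonparametric causal discovery rests on estimates of conditional dependence, and their quality depends on what is conditioned on. A scalar variable may be easy to adjust for, while an image or a long list of covariates is not. It is therefore important to know which of these estimates have to be right.

Shen et al. (2022) showed that GES (Chickering, 2002) can be driven by a thresholded dependence statistic in place of a score for graphs. Their main theorem (Theorem 2) recovers the MEC under the Markov and faithfulness assumptions. It requires the statistic to fall eventually on the correct side of a threshold $\tau$ for *all* conditioning sets. The best bound we know on the conditioning sets of a GES variant is the maximum in-degree (Chickering, 2020).

In this paper, we require consistency and faithfulness only on a family $\mathcal Z$ of conditioning sets. The family may contain the sets of small size, the sets of small total dimension, or the sets that avoid some difficult variables. The main observation is that global identifiability is decided locally: the MEC can be recovered exactly when $\mathcal Z$ can tell it apart from its neighbors in the GES search space.

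Our contributions are the following.

- We give a variant of the reframed GES that recovers the MEC under a necessary and sufficient condition on $\mathcal Z$. When the condition fails, it reports exactly which edges remain undetermined (Theorem 2).
- For any monotone cost of conditioning, the algorithm stops at the least cost that identifies the true DAG's class, without knowing that cost (Corollary 3). Measured by cardinality, this cost is never above the maximum in-degree and can be arbitrarily far below it.
- For an arbitrary collection of observed margins, we show that if conditional independence cannot decide a GES step, then no function of those margins can decide it for all faithful distributions (Theorem 5).

## 2 Background and Related Work

### 2.1 Preliminaries and Notations

All graphs have node set $V$, with $|V|=d\ge2$, and $G^*$ is the true DAG. Nodes may be multi-dimensional variables. The ancestor set $\mathrm{An}_G(\cdot)$ includes its arguments. The *family* of a node consists of the node and its parents. An MEC is represented by its completed partially directed acyclic graph (CPDAG).

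A walk may repeat nodes and edges. It is *$Z$-open* if every collider occurrence is in $Z$ and every other occurrence, including the ends, is outside $Z$. We use three standard facts.

- **(D1)** Nodes $A,B\notin Z$ are d-connected given $Z$ if and only if a $Z$-open walk joins them (Shachter, 1998). Such a walk lies in $\mathrm{An}(\{A,B\}\cup Z)$, and it can be shortened so that $A$ and $B$ occur only at its ends.
- **(D2)** Equivalently, a path avoiding $Z$ joins them in the moral graph of $\mathrm{An}(\{A,B\}\cup Z)$ (Lauritzen et al., 1990). In particular, if $Z$ separates $A$ and $B$, so does $Z\cap\mathrm{An}(A,B)$.
- **(D3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).

For $X\notin Z$, let $\mathrm{Con}^G_Z(X)$ consist of $X$ and the nodes d-connected to it given $Z$. Let $\mathcal I_{\mathcal Z}(G)$ be the set of d-separations $(A,B\mid Z)$ of $G$ with $Z\in\mathcal Z$. A distribution is *perfect* for $G$ if it is Markov and faithful to $G$.

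### 2.2 Related Work on Causal Discovery

Chickering and Meek (2015) reduce the number of score evaluations in GES, and Chickering (2020) reduces their order. Aragam (2024) proves consistency for smooth nonparametric models, and Ejaz and Bareinboim (2025) relax the choice of operators. Franquesa Monés et al. (2026) bound the number of independence tests, allowing large conditioning sets. For undirected graphs, Korhonen et al. (2024) find the least conditioning size for every graph and attain it adaptively. They note that their connectivity parameter does not carry over to DAGs. Corollary 3 answers the corresponding question for DAGs and general costs.

The closest work is the LOCI algorithm of Wienöbst and Liśkiewicz (2020). From all independences up to a fixed order, it computes a CPDAG that contains every compatible DAG. Our local score is based on their exclusion rule (their Lemma 1). For families defined by a size bound, our forward phase returns their CPDAG, and the first assertion of Theorem 2(ii) is their result. We add general families, the exact set of certain edges, and the criterion for the output to be the true CPDAG. Textor et al. (2015) characterize when marginal independences alone determine a unique DAG. Kocaoglu (2023) gives a sound but incomplete algorithm for a finer representation at bounded order, and Lee et al. (2025) extend soundness to other collections of conditioning sets.

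### 2.3 Related Work on Marginal Distributions

Budroni et al. (2016) study when limited margins fail to distinguish causal structures. The preprint arXiv:2612.47709 constructs faithful distributions with different skeletons and equal proper margins on a prescribed set. This gives a worst-case bound over DAGs of bounded in-degree. Theorem 5 treats every DAG, every edge and all margins simultaneously.

Its proof uses two classical devices: dependence transmitted along a path (Geiger et al., 1990) and products of distributions (Geiger and Pearl, 1993). Using one mask for each set that must learn nothing is borrowed from secret sharing (Ito et al., 1987). Step 2 of Lemma 8 is in the spirit of the ordered factorization of Tian and Pearl (2002).

## 3 Restricting the GES Algorithm

### 3.1 Reframed GES

The reframed GES has a forward phase (FES) that inserts edges and a backward phase (BES) that deletes them. Each step compares a pair of DAGs $(F,G)$ with $G=F+(X\to Y)$. We call such a pair an *operator*. It is an operator *at $G^*$* if $F$ or $G$ is Markov equivalent to $G^*$. Shen et al. decide it by comparing $\hat T(X,Y\mid\mathrm{Pa}_F(Y))$ with $\tau$. We weaken their assumptions as follows.

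**Definition 1 ($\tau$-consistency on $\mathcal Z$).** A nonempty family $\mathcal Z$ of subsets of $V$ is *hereditary* if it is closed under taking subsets. The statistics $\hat T$ are *$\tau$-consistent on $\mathcal Z$* if the following holds with probability tending to one, for all $Z\in\mathcal Z$ and distinct $X,Y\notin Z$: $\hat T(X,Y\mid Z)<\tau$ if $X\perp\!\!\!\perp Y\mid Z$, and $\hat T(X,Y\mid Z)>\tau$ otherwise. *Faithfulness on $\mathcal Z$* means that each such independence is a d-separation of $G^*$.

Nothing is assumed outside $\mathcal Z$, so the parent set may be unavailable. The next definition describes what can replace it.

**Definition 2 (Resolved operator).** A node $w$ is an *anchor* of $(F,G)$ if $F$ has a directed path from $w$ to $X$ on which no node after $w$ lies in $\mathrm{An}_F(Y)$. In particular, $X$ is an anchor. The family $\mathcal Z$ *resolves* the operator if some $Z\in\mathcal Z$ d-separates some anchor from $Y$ in $F$.

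**Lemma 1.** *For hereditary $\mathcal Z$, the following are equivalent.*

- *(a) $\mathcal Z$ resolves $(F,G)$.*
- *(b) $\mathrm{Con}^F_Z(X)\not\subseteq\mathrm{Con}^F_Z(Y)$ for some $Z\in\mathcal Z$ with $X,Y\notin Z$.*
- *(c) $\mathcal I_{\mathcal Z}(F)\ne\mathcal I_{\mathcal Z}(G)$.*

Proofs are collected in Appendix B.

### 3.2 Restricted GES

The search itself has to change. Take $G^*=X_1\to X_3\leftarrow X_2$, $\mathcal Z=\{\emptyset\}$, and a statistic that vanishes on nonempty conditioning sets. Every operator at $G^*$ is resolved, but the original BES would never stop at $G^*$.

Guided by Lemma 1(b), we use the local score
$$
s(X\to Y)=\min\big\{\hat T(W,Y\mid Z):\ W=X\ \text{ or }\ \hat T(W,X\mid Z)>\tau\big\},
$$
where $Z$ ranges over the members of $\mathcal Z$ that avoid $X$ and $Y$, and $W\notin Z\cup\{Y\}$. Write $X\rightsquigarrow Y$ if $s(X\to Y)>\tau$. Two nodes are *linked* if this holds in at least one direction. For $U\subseteq V$, a node $Y\in U$ is *eligible* if:

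- **(E1)** every $X\in U$ linked to $Y$ satisfies $X\rightsquigarrow Y$;
- **(E2)** every $X\in U$ with $Y\rightsquigarrow X$ is linked to all other nodes of $U$ that are linked to $Y$.

This rule adapts the sink elimination of Dor and Tarsi (1992).

> **Algorithm 1: Restricted GES**
>
> **Input:** hereditary family $\mathcal Z$, statistics $\hat T$, threshold $\tau$.
> **Output:** a CPDAG $\mathcal P$, possibly with flagged edges.
>
> 1. Start with the empty graph and $U=V$.
> 2. (FES) While $U\neq\emptyset$, choose an eligible $Y\in U$, or any $Y\in U$ if none is eligible. Remove $Y$ from $U$, and insert $X\to Y$ for each $X\in U$ with $s(X\to Y)>\tau$.
> 3. Let $\mathcal P$ be the CPDAG of the resulting DAG.
> 4. (BES) Flag an edge of $\mathcal P$ if its deletion from some DAG represented by $\mathcal P$ is an operator that $\mathcal Z$ does not resolve.

The backward phase thus looks for deletions that no trusted statistic can refute. Appendix A gives an efficient implementation. The following is our main result.

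**Theorem 2.** *Let $\mathcal Z$ be hereditary. Assume the causal Markov condition, faithfulness on $\mathcal Z$, and $\tau$-consistency on $\mathcal Z$. Let $\mathcal E$ be the set of DAGs $G$ with $\mathcal I_{\mathcal Z}(G)=\mathcal I_{\mathcal Z}(G^*)$. With probability tending to one, Algorithm 1 has the following properties.*

- *(i) If $\mathcal Z$ resolves every operator at $G^*$, then $\mathcal P$ is the CPDAG of $G^*$ and has no flags. Otherwise some edge is flagged, and $\mathcal E$ contains a DAG that is not Markov equivalent to $G^*$.*
- *(ii) Some member of $\mathcal E$ contains $X\to Y$ if and only if $\mathcal P$ contains $X\to Y$ or $X-Y$. Two nodes are adjacent in every member of $\mathcal E$ if and only if an unflagged edge of $\mathcal P$ joins them.*
- *(iii) It evaluates at most $d^2|\mathcal Z|$ statistics, and its remaining running time is polynomial in $d$ and $|\mathcal Z|$.*

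The set $\mathrm{Pa}_F(Y)$ always separates $X$ from $Y$ in $F$. So taking $\mathcal Z$ to be all subsets gives the guarantee of Shen et al. Equivalent DAGs have the same maximum in-degree $k$ (Chickering, 1995), so taking the sets of size at most $k$ gives the bound of Chickering (2020).

The flags also allow the family to be chosen adaptively. Let $c$ be a cost on subsets of $V$ that is nondecreasing under inclusion, such as cardinality or total dimension. Put $\mathcal Z_b=\{Z:c(Z)\le b\}$ and
$$
\kappa_c(G^*)=\max_{(F,G)\text{ at }G^*}\ \min_{w\text{ an anchor}}\ \min\{c(Z): Z\text{ d-separates }w\text{ and }Y\text{ in }F\},
$$
with $\min\emptyset=\infty$. For additive costs, (D2) makes the innermost minimum a weighted vertex cut. We write $\kappa$ when $c$ is cardinality.

**Corollary 3.** *Run Algorithm 1 on $\mathcal Z_b$, with $b$ increasing through the values of $c$, until no edge is flagged. Suppose the assumptions of Theorem 2 hold on $\mathcal Z_{\kappa_c(G^*)}$. With probability tending to one, the procedure stops at $b=\kappa_c(G^*)$ and returns the true CPDAG.*

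*Remark.* Heredity matters for computation. If $\mathcal Z$ consists of the sets of size $d-2$, then $\mathcal I_{\mathcal Z}$ records the moral graph. Finding a compatible DAG in polynomial time would decide whether a graph is moral, which is NP-complete (Verma and Pearl, 1993).

## 4 Limits of Conditional Dependence Measures

The members of $\mathcal E$ yield the same thresholded decisions on $\mathcal Z$, so Theorem 2 is optimal for procedures based on these decisions. One might hope to do better by using the magnitudes of a measure.

We first consider the neural conditional dependence (NCD) measure of Shen et al. In its population form, this is the supremum of the squared correlation between functions $f(X,Z)$ and $g(Y,Z)$, each centered given $Z$.

**Proposition 4.** *Every DAG has a perfect distribution, with a Lebesgue density, under which the NCD measure is $1$ on all d-connected triples and $0$ on all others.*

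Hence, for every $\mathcal Z$, all members of $\mathcal E$ can produce the same NCD values on $\mathcal Z$.

Other measures can carry more information than the independences do. The DAGs $X_1\to X_2\to X_3$ and $X_2\leftarrow X_1\to X_3$ have no marginal independences. Yet their pairwise margins tell them apart for all finite perfect distributions: the mutual information $I(X_2;X_3)$ exceeds $I(X_1;X_3)$ in the first and is smaller in the second. The next theorem shows that this never happens for the two DAGs in a GES step.

Call $O\subseteq V$ *blind* to $(F,G)$ if the two DAGs have the same d-separations $(A,B\mid Z)$ with $\{A,B\}\cup Z\subseteq O$.

**Theorem 5.** *For every operator $(F,G)$ there are strictly positive distributions $P_F$ and $P_G$ on a common finite product space, perfect for $F$ and $G$ respectively, with the following property. For every $O\subseteq V$, their margins on $O$ coincide if and only if $O$ is blind.*

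Suppose that a decision criterion sees any collection of margins, for instance from data sets with overlapping variables. It can choose correctly between $F$ and $G$ for all perfect distributions if and only if one conditional independence in one of those margins already does so.

Say that the $m$-variable margins *determine the MEC of $G^*$* if no distribution perfect for $G^*$ shares all of them with a distribution perfect for a non-equivalent DAG.

**Corollary 6.** *For $2\le m\le d$, the $m$-variable margins determine the MEC of $G^*$ if and only if $m\ge\kappa(G^*)+2$.*

## 5 Examples

### 5.1 Graphs with Small Conditioning Cost

Suppose the skeleton of $G^*$ is a forest. For every operator at $G^*$, there is at most one path between $X$ and $Y$ in $F$, and it is blocked by the empty set or by one node. Hence $\kappa(G^*)\le1$, whatever the in-degree.

Next consider the DAG with edges
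$$
U_1\to A,\qquad U_2\to B,\qquad A\to D,\qquad A\leftarrow H_i\to B\quad(i=1,\dots,m),
$$
which extends an example of Wienöbst and Liśkiewicz. It is the only member of its MEC, and $\mathcal Z=\{\emptyset,\{A\}\}$ resolves all operators at it:

- Deleting any edge leaves its ends marginally separated.
- Every non-adjacent pair except $A,B$ is separated by $\emptyset$ or $\{A\}$.
- Inserting $A\to B$ has the anchor $U_1$, which is marginally separated from $B$. Likewise, inserting $B\to A$ has the anchor $U_2$.

So two conditioning sets suffice, whatever the number and dimension of the $H_i$. A method that removes an adjacency only after finding a separator must condition on all the $H_i$ at once.

### 5.2 Sample Size

A standard histogram argument turns the saving into a rate. For variables in $[0,1]$, let
$$T_*(X,Y\mid Z)=\int|p(x,y,z)-p(x,z)p(y\mid z)|.$$
Let $\hat T$ be the same functional of the histogram of $(X,Y,Z)$ with $M$ equal bins per coordinate.

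**Proposition 7.** *Assume the causal Markov condition and put $\kappa=\kappa(G^*)$. Suppose that margins of at most $\kappa+2$ variables have densities that are $L$-Lipschitz in the sup norm, with $L>0$. Suppose also that $T_*\ge\lambda>0$ on d-connected triples with $|Z|\le\kappa$. Take $M=\lceil25L/\lambda\rceil$ and $\tau=\lambda/2$. Then the procedure of Corollary 3, with cardinality as the cost, returns the true CPDAG with probability at least $1-\alpha$ from*
$$
n\ge625\,\lambda^{-2}\max\{M^{\kappa+2},\ 2\log(d^{\kappa+2}/\alpha)\}
$$
*i.i.d. observations.*

## 6 Conclusion

We characterized the hereditary families on which $\tau$-consistency suffices to recover the MEC, and gave a variant of GES that succeeds on all of them. Two limitations remain. The algorithm evaluates every set in the family, so it minimizes the cost of conditioning and not the number of evaluations. The lower bounds concern population measures and margins, and we do not claim that the rate in Proposition 7 is minimax.

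## Appendix A: Restricted BES

We use the following properties of a CPDAG (Andersson et al., 1997). It is a chain graph with chordal components, and all nodes of a component have the same parents outside it. Its members arise by orienting each component without cycles or v-structures. By maximum cardinality search, any clique of a component can be placed first in such an orientation, in any order.

Let $X\to Y$ or $X-Y$ be an edge of $\mathcal P$, where an undirected edge is examined in both directions. Let $N_{Y,X}$ be the set of undirected neighbors of $Y$ that are adjacent to $X$. In a member containing $X\to Y$, the parents of $Y$ in $N_{Y,X}$ form a clique $K$, possibly empty.

This clique determines the common children of $X$ and $Y$. By (D3), it therefore determines the MEC after deletion, as in Chickering's (2002) Delete operator. By Lemma 1(c), it determines whether the operator is resolved. Every clique $K\subseteq N_{Y,X}$ occurs: start the component of $Y$ with $K$, then $X$ if the edge is undirected, then $Y$.

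**Claim.** *If $K\notin\mathcal Z$, the operator is unresolved.*

*Proof.* Let $F$ be the member just described, with $X\to Y$ deleted. Note that $K\neq\emptyset$. If the edge is directed in $\mathcal P$, then $X$ is a parent of each node of $K$. So $X\in\mathrm{An}_F(Y)$, and $X$ is the only anchor. If the edge is undirected, then $\mathrm{Pa}_F(X)=\mathrm{Pa}_F(Y)$, so every anchor other than $X$ is a parent of $Y$.

In both cases, $X$ is the only anchor that can be separated from $Y$. Each $v\in K$ is a noncollider on the path $X,v,Y$, so every separator contains $K$. By heredity, no separator is in $\mathcal Z$. ∎

A clique outside $\mathcal Z$ contains a minimal clique outside $\mathcal Z$, which is a member of $\mathcal Z$ plus one node. It therefore suffices to examine the cliques that are members of $\mathcal Z$ or members plus one node. There are at most $(d+1)|\mathcal Z|$ of these for each ordered pair, and each needs at most $d|\mathcal Z|$ d-separation checks.

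## Appendix B: Proofs

### B.1 Proof of Lemma 1

**(a) ⇒ (b).** Let $Z\in\mathcal Z$ separate the anchor $w$ from $Y$. By (D2) and heredity, we may assume $Z\subseteq\mathrm{An}_F(w,Y)$. On the path in Definition 2, the nodes after $w$ are ancestors of neither $w$ nor $Y$. So the path avoids $Z$. Hence $X\notin Z$ and $w\in\mathrm{Con}^F_Z(X)\setminus\mathrm{Con}^F_Z(Y)$.

**(b) ⇒ (c).** Take $w\in\mathrm{Con}^F_Z(X)\setminus\mathrm{Con}^F_Z(Y)$. Appending $X\to Y$ to an open walk from $w$ to $X$ connects $w$ and $Y$ in $G$.

**(c) ⇒ (a).** Suppose that (a) fails. Let $S\in\mathcal Z$, and let $\omega$ be an $S$-open walk from $A$ to $B$ in $G$. We construct such a walk in $F$. We may assume that $\omega$ visits $Y$. Put $S_0=S\setminus\{Y\}$. An *approach* is an $S_0$-open walk that ends at $Y$ and meets $Y$ nowhere else.

We first show that an approach in $G$ with an arrowhead at $Y$ can be replaced by one in $F$, with the same start and an arrowhead at $Y$. This is only at issue if its last edge is $X\to Y$. Let $t\to\dots\to X\to Y$ be its maximal directed final segment. Let $w$ be the last of $t,\dots,X$ that lies in $\mathrm{An}_F(Y)$, or $w=t$ if there is none. Then $w$ is an anchor and $w\notin S$.

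The set $Z=S_0\cap\mathrm{An}_F(w,Y)$ is in $\mathcal Z$. As (a) fails, $F$ has a $Z$-open walk from $w$ to $Y$ that meets $Y$ only at its end. This walk lies in $\mathrm{An}_F(w,Y)$, so it is $S_0$-open. It has an arrowhead at $Y$, because $Y$ has no child in that set. Attach it to the part of the approach that precedes $w$.

We are done unless $w$ becomes a collider. In that case $w\ne t$, so $F$ has a directed path from $w$ to $Y$. If this path avoids $S_0$, use it as the continuation instead. Otherwise, insert at the junction a trip along this path to its first node in $S_0$ and back.

Now follow $\omega$ from $A$, and separately from $B$, until $Y$ is first met. This gives two approaches. One without an arrowhead at $Y$ already lies in $F$, and we replace the others as above. Joining the two gives an $S$-open walk in $F$, unless $Y\notin S$ and both have arrowheads at $Y$.

In that last case, $\omega$ leaves its first visit to $Y$ by an outgoing edge and later returns to $Y$. Its maximal directed segment from that visit therefore ends at a collider in $S$. This segment lies in $F$. Inserting it and its reversal between the two approaches gives the required walk. ∎

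### B.2 Proof of Theorem 2

We work on the event that, for all $Z\in\mathcal Z$, the statistic exceeds $\tau$ exactly on the triples d-connected in $G^*$. Its probability tends to one. For $Z\in\mathcal Z$, the sets $\mathrm{Con}_Z$ are common to all members of $\mathcal E$, and
$$
X\rightsquigarrow Y\iff \mathrm{Con}_Z(X)\subseteq\mathrm{Con}_Z(Y)\ \text{ for all }Z\in\mathcal Z\text{ with }X,Y\notin Z.
$$

**Step 1: three properties of any $F\in\mathcal E$.**

*(F1) If $a\to b$ in $F$, then $a\rightsquigarrow b$.* Extend open walks ending at $a$ by this edge.

*(F2) If $a\to c\leftarrow b$ in $F$, $a\neq b$ and $c\rightsquigarrow b$, then $a\rightsquigarrow b$.* Let $Z\in\mathcal Z$ avoid $a$ and $b$. If $c\in Z$, extend open walks ending at $a$ by $a\to c\leftarrow b$. If $c\notin Z$, then $\mathrm{Con}_Z(a)\subseteq\mathrm{Con}_Z(c)\subseteq\mathrm{Con}_Z(b)$.

*(F3) If two linked nodes are non-adjacent in $F$, an edge between them can be added without leaving $\mathcal E$.* Say $X\rightsquigarrow Y$. If $Y\notin\mathrm{An}_F(X)$, add $X\to Y$ and apply Lemma 1(b). Otherwise add $Y\to X$, whose only anchor is $Y$. No member of $\mathcal Z$ separates $Y$ from $X$, because $X\rightsquigarrow Y$. So Lemma 1(a) applies.

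**Step 2: the maximal members of $\mathcal E$.** Let $\mathcal L$ consist of the members of $\mathcal E$ whose adjacent pairs are exactly the linked pairs. By (F1) and (F3), every member of $\mathcal E$ is a subgraph of a member of $\mathcal L$.

Consider an unshielded triple $a,c,b$ in a member of $\mathcal L$. By (F1) and (F2), it is a v-structure if and only if neither $c\rightsquigarrow a$ nor $c\rightsquigarrow b$. By (D3), all members of $\mathcal L$ are equivalent. As $\mathcal L$ is closed under Markov equivalence, it is one MEC.

**Step 3: FES finds $\mathcal L$.** We maintain the following invariant. Some $L\in\mathcal L$ has $U$ as an ancestral set and gives each node outside $U$ the parents assigned by FES. This holds when $U=V$.

A sink of $L[U]$ satisfies (E1) by (F1) and (E2) by (F2), so an eligible node exists. Let $Y$ be any eligible node, and obtain $L'$ by reversing all edges $Y\to X$ with $X\in U$. In $L'$, the set $U$ is ancestral and $Y$ is a sink within it, so $L'$ is acyclic.

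A new v-structure would be centered at $Y$ and would use a reversed edge $X\to Y$. But $Y\rightsquigarrow X$ by (F1), so (E2) makes $X$ adjacent to every other parent of $Y$ in $L'$. A lost v-structure would have the form $Y\to X\leftarrow p$ with $X\in U$. But $X\rightsquigarrow Y$ by (E1), so (F2) gives $p\rightsquigarrow Y$, and $p$ is adjacent to $Y$.

Hence $L'\in\mathcal L$. By (E1), the parents of $Y$ in $L'$ are exactly those assigned by FES. The invariant is preserved, and so $\mathcal P$ represents $\mathcal L$.

**Step 4: part (ii).** The first assertion follows from Step 2 and $\mathcal L\subseteq\mathcal E$. For the second, nodes that are non-adjacent in $\mathcal P$ are non-adjacent throughout $\mathcal E$. If an edge is flagged, Lemma 1 shows that the unresolved deletion produces a member of $\mathcal E$ without it.

Conversely, suppose that two linked nodes are non-adjacent in some $F\in\mathcal E$. Use (F3) to add all the other missing links first, and this one last. The last addition is an unresolved operator whose larger DAG is in $\mathcal L$. So the edge is flagged.

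**Step 5: parts (i) and (iii).** Suppose every operator at $G^*$ is resolved. By Lemma 1, no edge can be added to $G^*$ within $\mathcal E$, so $G^*\in\mathcal L$ by (F3). Then $\mathcal P$ is the true CPDAG, and there are no flags.

If some operator at $G^*$ is unresolved, both of its DAGs lie in $\mathcal E$. They have different skeletons, so one is not equivalent to $G^*$, and (ii) gives a flagged edge.

Part (iii) follows from the definition of the scores and Appendix A. ∎

### B.3 Proof of Corollary 3

Each $\mathcal Z_b$ is hereditary. It resolves every operator at $G^*$ exactly when $b\ge\kappa_c(G^*)$. Apply Theorem 2(i) to the finitely many values $b\le\kappa_c(G^*)$. ∎

### B.4 Proof of Proposition 4

**Products.** The *product* of several distributions draws them independently and gives each node the tuple of its components. If all factors are Markov to a DAG, so is the product. A conditional dependence in one factor persists in the product, because the other components of the conditioning variables are independent of that factor.

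**The path construction.** Let $G$ be a DAG, let $R\subseteq V$, and let $v_0,\dots,v_\ell$ be a path in the moral graph of $\mathrm{An}_G(R)$. Fix $\varepsilon\in[0,1/2)$.

1. Store independent fair signs $r_j\in\{\pm1\}$ at the nodes $v_j$.
2. For each $j\ge1$, choose $c_j\in\mathrm{An}_G(R)$ whose family contains $v_{j-1}$ and $v_j$. Compute $r_{j-1}r_j$ at $c_j$, and copy it along a directed path until it reaches $R$.
3. Multiply each computation and each copy by an independent noise sign, which is $-1$ with probability $\varepsilon$. Let $e_j$ be the last stored value.

Each node's variable is the list of signs stored at it, and the noise signs are not stored. The law is Markov to $G$, and it is strictly positive if $\varepsilon>0$. It is invariant under the *flip* that negates all $r_j$ and nothing else. Moreover, $r_0r_\ell\prod_je_j$ is a product of independent noise signs. So its mean is positive, and it equals $1$ if $\varepsilon=0$.

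**Application.** Let $A$ and $B$ be d-connected given $S$. Apply the construction with $R=\{A,B\}\cup S$ to a path from (D2). Group the factors by the node that stores them:
$$r_0r_\ell\prod_je_j=\chi_A\chi_B\chi_S.$$
The flip fixes the variables in $S$ and negates $\chi_A$ and $\chi_B$. So both are centered given $S$. Since $\mathbb E[\chi_A\chi_B\chi_S]>0$, the variables $A$ and $B$ are dependent given $S$.

The product over all d-connected triples is therefore perfect for $G$, and it is strictly positive when $\varepsilon>0$. When $\varepsilon=0$, the functions $f=\chi_A$ and $g=\chi_B\chi_S$ coincide, so the NCD measure is $1$. On separated triples it is $0$ by conditional independence.

To obtain a density, encode each node's state as an integer and add independent uniform noise on $[0,1)$. This preserves the independences and the choice of $f$ and $g$. ∎

### B.5 Proof of Theorem 5

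Fix a triple $(A,B\mid S)$ that is separated in $F$ and connected in $G$. Put $R=\{A,B\}\cup S$ and $\Omega=\mathrm{An}_G(R)$. Then $Y\in\Omega$, since otherwise the two DAGs would agree on $\Omega$. Let $\Phi$ be the family of $Y$ in $G$, and let $\mathcal M$ be the moral graph of $G[\Omega]$.

**Lemma 8.** *For every blind set $O$, some path in $\mathcal M$ from $\Phi$ to $R$, possibly a single node, avoids $O$.*

*Proof.* Suppose not. Subsets of blind sets are blind, so we may assume $O\subseteq\Omega$. Let $C$ be the set of nodes reachable from $\Phi\setminus O$ in $\mathcal M-O$. Call a node of $\Omega$ *inner* if it is $Y$ or its family in $G$ meets $C$. Since families are cliques of $\mathcal M$,
$$
C\cap(O\cup R)=\emptyset,\quad\text{and every inner node has its family in }C\cup O. \tag{1}
$$

Call an edge *inner* if its head is inner. A *chain* is a walk in $\Omega$ whose ends and colliders are in $O$ and whose other occurrences are outside $O$. We will use the following consequence of (1).

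(∗) *If one edge of a chain is inner, then all its edges are inner, and its interior noncolliders lie in $C$.*

Indeed, an inner edge meets a neighboring edge either at a collider or at a node outside $O$. In the first case the two edges have the same head. In the second, the common node is in $C$ by (1), so the neighboring edge is inner too.

*Step 1: reduction to $O\subseteq\mathrm{An}_F(R)$.* Put $N=\Omega\setminus\mathrm{An}_F(R)$. Every node of $N$ has a directed path to $X$ in $F$ that lies within $N$. A directed path from $Y$ to $R$ lies in $F$ and must meet $O$. Let $v$ be its first node in $O$. Then $v$ is inner and $v\in\mathrm{An}_F(R)$.

Take $t\in O\cap N$, and let $Z=(O\cap\mathrm{An}_F(t,v))\setminus\{t,v\}$. Consider the path $t\to\dots\to X\to Y\to\dots\to v$. Its interior nodes up to $X$ lie outside $\mathrm{An}_F(t,v)$, and its later interior nodes lie outside $O$. So it is $Z$-open in $G$.

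By blindness, $F$ has a $Z$-open walk from $t$ to $v$ that meets these nodes only at its ends. It lies in $\mathrm{An}_F(t,v)$, so it is a chain. Neither end is an ancestor of the other in $F$, so the walk has arrowheads at both ends. As $v$ is inner, (∗) shows that $t$ is inner.

Thus every node of $N\cap(C\cup O)$ is inner. Starting at $X\in C\cup O$ and moving backward along directed paths, (1) shows that all nodes of $N$ are inner and lie in $C\cup O$. A family in $G[\Omega]$ that meets $N$ belongs to a node of $N$ or to $Y$. We can therefore move $O\cap N$ from $O$ to $C$ without changing the inner nodes. This preserves (1), (∗) and blindness, and now $O\subseteq\mathrm{An}_F(R)$.

*Step 2: rerouting.* Take an $S$-open walk from $A$ to $B$ in $G$. Cut it at every noncollider occurrence of a node outside $C$, and consider a piece that uses $X\to Y$. Consecutive edges of the piece meet at a collider or in $C$, so all its edges are inner. Its ends and colliders are outside $C$, hence in $O$ by (1). So the piece is a chain.

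Fix a topological order $<$ of $G$, and let $t$ be the greatest node of the piece. All edges of the piece at $t$ point into $t$. So $t\in O$ and $t$ is inner.

Let $u\ne t$ be an end of the piece, and put $Z=\{o\in O:o<t\}\setminus\{u\}$. A subwalk between $u$ and $t$ that meets them only at its ends is $Z$-open. By blindness, $F$ has such a walk too. All its nodes lie in $\Omega$ and are at most $t$, so it is a chain with an arrowhead at $t$. By (∗), its interior noncolliders lie in $C$.

Replace the piece by the two walks from its ends to $t$, using the trivial walk for an end equal to $t$. Do this for every piece that uses $X\to Y$. The ends of these pieces lie in $O\setminus S$. So we obtain a walk in $F$ from $A$ to $B$ whose noncolliders are outside $S$ and whose colliders lie in $S\cup O\subseteq\mathrm{An}_F(R)$.

This walk lies in $\mathrm{An}_F(R)$. Dropping its colliders connects $A$ and $B$ in the moral graph of $F[\mathrm{An}_F(R)]$ while avoiding $S$. By (D2), this contradicts the choice of the triple. ∎

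**Breaking one independence.** We construct $Q$ Markov to $F$ and $Q'$ Markov to $G$. They will agree on every blind set, and $A$ and $B$ will be dependent given $S$ under $Q'$.

Use the path construction for $G$ and $R$ with $\varepsilon=1/4$, with two changes. If $c_j=Y$, store nothing for this edge and set $e_j=r_{j-1}r_j$. If a value is computed at $X$ or reaches $X$, stop copying it there. Call $e_j$ *local* in these two cases and *remote* otherwise.

Local signs are functions of the variables in $\Phi$, and remote signs are stored in $R$. The edge $X\to Y$ is never used, so the law is Markov to $F$. The flip still preserves the law and every $e_j$, and $r_0r_\ell\prod_j e_j$ still has positive mean.

Let $Q$ be the product of the following copies of this construction.

- A *signal* copy uses a path in $\mathcal M$ from $A$ to $B$ that avoids $S$. For this copy, put
$$h_0=\prod_{\rm local}e_j,\qquad \xi_0=r_0r_\ell\prod_{\rm remote}e_j.$$
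- For each blind set $O$, a *mask* copy uses a path from Lemma 8, with $v_0\in\Phi$ and $v_\ell\in R$. For this copy, put
$$h_O=r_0\prod_{\rm local}e_j,\qquad \xi_O=r_\ell\prod_{\rm remote}e_j.$$

Set $h=h_0\prod_Oh_O$ and $\chi=\xi_0\prod_O\xi_O$. Then $h$ is a sign determined by the variables in $\Phi$. Grouping by storage node gives $\chi=\chi_A\chi_B\chi_S$. Independence of the copies gives $\mathbb E_Q[h\chi]>0$. Define
$$Q'=(1+h/2)\,Q.$$

For blind $O$, the flip of its mask copy fixes the variables in $O$ and negates $h$. Hence $\mathbb E_Q[h\mid O]=0$. So $Q'$ is a strictly positive distribution with the same margin on $O$ as $Q$.

The non-descendants of $Y$ form an ancestral set on which $F$ and $G$ agree, so this set is blind. Writing $q$ for the conditional law of $Y$ under $Q$, we obtain
$$\sum_y q(y\mid\mathrm{pa}_F)\,h(y,\mathrm{pa}_G)=0.$$
Thus $q(y\mid\mathrm{pa}_F)(1+h/2)$ is a probability kernel given $\mathrm{Pa}_G(Y)$, and $Q'$ is Markov to $G$.

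The flip of the signal copy fixes $h$, so it preserves both $Q$ and $Q'$. It also fixes the variables in $S$ and negates $\chi_A$. So $\chi_A$ is centered given $S$ under both laws. Under either law, $A\perp\!\!\!\perp B\mid S$ therefore implies that $\chi$ has mean zero. This independence holds under $Q$, so
$$
\mathbb E_{Q'}[\chi]=\mathbb E_Q[\chi]+\tfrac12\mathbb E_Q[h\chi]=\tfrac12\mathbb E_Q[h\chi]>0.
$$
Hence the independence fails under $Q'$.

**Assembling the pair.** By B.4, there is a strictly positive finite distribution $P_0$ that is perfect for $F$. Construct $(Q,Q')$ for every triple that is separated in $F$ and connected in $G$. Let $P_F$ be the product of $P_0$ and all the $Q$, and let $P_G$ be the product of $P_0$ and all the $Q'$.

Then $P_F$ is perfect for $F$, and $P_G$ is Markov to $G$. A triple connected in $G$ is dependent under $P_0$ or under its own $Q'$, so $P_G$ is perfect for $G$. On a blind set, the two margins agree factor by factor. On any other set they have different conditional independences, so they differ. ∎

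### B.6 Proof of Corollary 6

Let $\mathcal Z$ consist of the sets of size at most $m-2$. If $m-2\ge\kappa(G^*)$, then $\mathcal Z$ resolves every operator at $G^*$. Apply Theorem 2 with the indicator of d-connection as the statistic and $\tau=1/2$. It shows that every member of $\mathcal E$ has the skeleton of $G^*$. By Step 2 of its proof, $\mathcal E$ is the MEC of $G^*$. The $m$-variable margins of a perfect distribution determine $\mathcal I_{\mathcal Z}$, and so they determine this MEC.

If $m-2<\kappa(G^*)$, some operator at $G^*$ is unresolved. By Lemma 1, every set of $m$ variables is blind to it. Theorem 5 then supplies two perfect distributions with the same $m$-variable margins. ∎

### B.7 Proof of Proposition 7

Let $p$ and $p'$ be densities of $(X,Y,Z)$ with $\|p-p'\|_1\le\eta$. The triangle inequality gives
$$
\|p_{XZ}\,p_{Y|Z}-p'_{XZ}\,p'_{Y|Z}\|_1\le\|p_{XZ}-p'_{XZ}\|_1+\|p_Z-p'_Z\|_1+\|p_{YZ}-p'_{YZ}\|_1\le3\eta.
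$$
So their values of $T_*$ differ by at most $4\eta$.

A histogram of $r\le\kappa+2$ variables has $L_1$ bias at most $L/M$. By the Cauchy–Schwarz inequality, its expected $L_1$ distance from its mean is at most $\sqrt{M^r/n}$. Both quantities are at most $\lambda/25$.

Changing one observation changes this distance by at most $2/n$. By McDiarmid's inequality, it exceeds its expectation by more than $\lambda/25$ with probability at most $\exp(-n\lambda^2/1250)$. There are at most $d^{\kappa+2}$ margins to consider.

So with probability at least $1-\alpha$, every statistic with $|Z|\le\kappa$ is within $12\lambda/25<\lambda/2$ of its population value. On this event all threshold decisions are correct, and the arguments of B.2 and B.3 apply. ∎
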